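# The Shape of the Tradeoff between Approximation Error and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypothesis class that approximates every member of a target class $K$ cannot be too easy to learn. Bartlett and Williamson expressed this as a lower bound involving the fat-shattering function of $K$. We give a two-sided result for every $K$, with approximation measured uniformly or under the worst-case distribution. The smallest fat-shattering dimension of an approximating class is determined, up to a slack in the scale and factors independent of $K$, by configurations in $K$ that we call stacks.

It follows that the smallest estimation error compatible with approximation error $a$ and finite sample complexity is exactly $\sup_k (h_k-a)/k$, where $h_k$ is the limiting height of stacks of length $k$. Thus the tradeoff curve is always a convex polygon whose nonzero slopes lie among $-1,-1/2,-1/3,\ldots$. The classical bound is the line of slope $-1$. We show that every curve of this form occurs. Finally, we show that no comparable characterization exists if the hypothesis class must be learnable to every accuracy. No Borel condition separates the target classes that such a hypothesis class approximates closely from those for which none improves on a constant.

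## 1 Introduction

Consider a designer who is given a class $K$ of $[0,1]$-valued target functions and a tolerance $a$. The designer must choose a hypothesis class $F$ that approximates each target to within $a$, and would like $F$ to be as easy to learn as possible. How well can this be done, and what feature of $K$ decides the matter?

Bartlett and Williamson [6] sought a general law of this kind, in the spirit of the Cramér–Rao inequality. Sample complexity is governed by the fat-shattering function [3]. For uniform approximation, their argument shows that points shattered by $K$ with margin $a+\gamma$ are shattered with margin $\gamma$ by any class whose approximation error is less than $a$. The same argument underlies later lower bounds for uniform approximation by neural networks [10, 19].

For approximation in $L_p$ of a fixed measure, the bounds of [6] have sharper successors [1, 15], and finite nets supply upper bounds [17]. When no distribution is fixed in advance, finite nets need not exist, and we know of no earlier converse for general $K$. Work on partial concept classes [4, 8] indicates that the question is delicate. It provides three-valued classes that shatter little at large margins, yet have no nontrivial uniform approximation of finite pseudo-dimension.

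We determine the distribution-free tradeoff. The new obstruction is a *stack*, a sequence of shattering configurations in which the high values of each one serve as the low values of the next. A hypothesis class can use its tolerance only at the two ends of a stack, and must cover the remaining height in the intervening steps. There are three results.

1. **Stacks are the only obstruction** (Theorem 7). A dimension defined by stacks bounds the fat-shattering function of the best hypothesis class linearly from both sides.

2. **The tradeoff curves can be listed** (Theorems 8 and 11). Let $\Gamma_K(a)$ be the smallest estimation error compatible with approximation error $a$ and a finite, distribution-independent sample size. The functions $\Gamma_K$ are exactly those of the form
$$a\mapsto\sup_{k\in\mathbb N}\frac{c_k-a}{k},\qquad c_k\in[0,1/2].$$
So wherever the curve is positive, the marginal cost in approximation error of a unit of estimation error is an integer.

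3. **Approximability by a learnable class has no Borel characterization** (Theorem 12). This rules out every criterion built from finite configurations in $K$ by countably many quantifiers and limits. The other impossibility results in [7, 13] rest on set-theoretic independence or on cofinality of learning rates. Ours is proved by a reduction from well-foundedness of trees.

Several earlier ideas guided the proofs. We view shattering as an adjacency relation, as with the independence pairs of Kerr and Li [12], and construct hypotheses by a finite analogue of McShane's extension formula [16]. Their dimension is controlled with a covering theorem of Alon, Hanneke, Moran and Waknine [5]. Our examples glue small classes together in the manner of the partite constructions of Nešetřil and Rödl [18]; a related gluing is used for partial classes in [8]. The third result parallels non-Borel results in local entropy theory [9].

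Section 2 fixes notation and states the results we quote. Section 3 proves the tradeoff. Section 4 constructs the examples, and Section 5 lists some remaining questions.

## 2 Definitions and Notation

We write $\mathbb N=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$, and take logarithms to base two. The letters $c$ and $C$ in bounds denote positive absolute constants. The expectation of a function $g$ under a distribution $\mu$ is written $\mu g$.

The domain $X$ is any nonempty set, and $K$ and $F$ are nonempty classes of functions from $X$ to $[0,1]$. All distributions are discrete, so questions of measurability do not arise. This is no restriction when $X$ is countable, as it is in all our examples.

**Definition 1** *Points $x_1,\ldots,x_m$ are **$\gamma$-shattered** by $F$ if there are reals $r_1,\ldots,r_m$ such that each $s\in\{-1,1\}^m$ has an $f\in F$ with $s_j(f(x_j)-r_j)\ge\gamma$ for all $j$. The supremum of such $m$ is $\mathrm{fat}_F(\gamma)$. The **critical scale** of $F$ is*
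$$\gamma^*(F)=\inf\{\gamma>0:\mathrm{fat}_F(\gamma)<\infty\}.$$
*We call $F$ **learnable** if $\gamma^*(F)=0$.*

The critical scale is exactly the estimation error that no fixed amount of data can remove. The following theorem is due to Long [14] and Aiyer, Mansour, Moran, Shao and Waknine [2, Theorem 1]. (The scale parameter in [2] is twice ours.) We use it only to interpret our results.

**Theorem 2** *For $\epsilon>0$, the following are equivalent.*

1. *$\gamma^*(F)\le\epsilon$.*
2. *For all $\eta,\delta>0$ there are a sample size and an algorithm that, for every distribution on $X\times[0,1]$, returns with probability at least $1-\delta$ a function whose expected absolute error exceeds the infimum over $F$ by at most $\epsilon+\eta$.*
3. *For all $\eta,\delta>0$ there is a sample size beyond which, for every distribution on $X$, with probability at least $1-\delta$ all members of $F$ have empirical means within $2\epsilon+\eta$ of their expectations.*

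The algorithm in Theorem 2 may return a function outside $F$. In the model of [6] it may not, and there $\gamma^*(F)$ determines the attainable error up to constant factors [6, Theorem 3].

### Approximation error

**Definition 3** *The **worst-case** and **uniform approximation errors** of $F$ are*
$$D(K,F)=\sup_P\,\sup_{t\in K}\,\inf_{f\in F}P|f-t|,\qquad D_\infty(K,F)=\sup_{t\in K}\,\inf_{f\in F}\|f-t\|_\infty,$$
*where $P$ ranges over distributions on $X$. The **tradeoff curve** of $K$ is*
$$\Gamma_K(a)=\inf\{\gamma^*(F):D(K,F)\le a\},\qquad 0\le a\le 1/2.$$

Both errors appear in [6]. Clearly $D\le D_\infty$, and the constant function $1/2$ achieves error at most $1/2$. Our lower bounds assume only a bound on $D$, while our constructions achieve a bound on $D_\infty$. Every result therefore holds for both, and also for the worst-case $L_p(P)$ error for any $p\ge1$, which lies between them.

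### Covers and Rademacher averages

A *partial class* is a set $H\subseteq\{-1,1,*\}^n$. Its VC dimension is the largest number of coordinates on which its members realize every pattern of signs. The next theorem is from [5, Section 2.2.1]. (For $d=0$ it is trivial.)

**Theorem 4** *Let $H\subseteq\{-1,1,*\}^n$ have VC dimension at most $d$, and let $0<\epsilon\le1/2$. There is a set $G\subseteq\{-1,1\}^n$ with $\log|G|\le Cd\log^2(1/\epsilon)$ such that each $p\in H$ has a representative $u\in G$ satisfying*
$$|\{l:p_l\ne *,\ p_l\ne u_l\}|\le\epsilon n.$$

The Rademacher average of $F$ is
$$R_m(F)=\sup_{x\in X^m}\mathbf E_s\sup_{f\in F}\frac1m\sum_{j=1}^m s_jf(x_j),$$
where $s$ is uniform on $\{-1,1\}^m$. The following estimate is a variant of those in [2, 5]. A short proof is in the appendix.

**Lemma 5** *For $\gamma>0$ and $0<\eta\le1/2$,*
$$R_m(F)\le\gamma+\eta+C\log(1/\eta)\sqrt{\mathrm{fat}_F(\gamma)/m}.$$
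*Moreover, $R_m(F)\to\gamma^*(F)$ as $m\to\infty$.*

## 3 Results

An *entry* of $K$ is a pair $(t,x)\in K\times X$. Its value is $\kappa(t,x)=t(x)$.

**Definition 6 (Stacks)** *An **$m$-cube** consists of points $x_1,\ldots,x_m\in X$ and functions $t_s\in K$ indexed by $s\in\{-1,1\}^m$, with repetitions allowed. A **random $m$-cube** $Q$ is a finitely supported distribution on $m$-cubes.*

*Draw a cube from $Q$, and independently draw uniform $s$ and $j\in[m]$. Let $Q^+$ and $Q^-$ be the distributions of the entry $(t_s,x_j)$ conditioned on $s_j=1$ and on $s_j=-1$, respectively.*

*A **stack** of length $k$ and dimension $m$ is a sequence $Q_1,\ldots,Q_k$ of random $m$-cubes with*
$$Q_i^+=Q_{i+1}^-\qquad(1\le i<k).$$
*Its **height** is $(Q_k^+\kappa-Q_1^-\kappa)/2$. Let $h_k(m)$ be the supremum of these heights. The **stack dimension** of $K$ is*
$$\mathrm{stack}_K(a,\gamma)=\sup\{m:h_k(m)\ge a+k\gamma\text{ for some }k\in\mathbb N\},$$
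*or zero if there is no such $m$.*

Consecutive cubes in a stack must share their distribution of *entries*. Sharing a distribution of values is not enough.

A *constant cube*, with all $x_j$ equal and all $t_s$ equal, has $Q^+=Q^-$. So stacks of every length exist, and $0\le h_k(m)\le1/2$. Deleting a uniformly random coordinate from a cube and fixing its sign at random leaves $Q^\pm$ unchanged. Hence $h_k(m)$ is nonincreasing in $m$, and we may define
$$h_k=\lim_{m\to\infty}h_k(m).$$

For any function $g$ on entries,
$$Q^+g-Q^-g=2\,\mathbf E\,\frac1m\sum_{j=1}^m s_j\,g(t_s,x_j).\tag{1}$$
In particular, $h_1(m)=R_m(K)$ and $h_1=\gamma^*(K)$. A shattered set gives a stack of length one, so $\mathrm{stack}_K(a,\gamma)\ge\mathrm{fat}_K(a+\gamma)$.

The next two theorems are our main results for general target classes.

**Theorem 7** *Let $K$ be any class, $a\ge0$, and $0<\gamma,\eta<1$.*

a. *If $D(K,F)\le a$, then $R_m(F)\ge(h_k(m)-a)/k$ for all $k$ and $m$, and*
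$$\mathrm{fat}_F(\gamma)\ge\frac{c\,\eta^2}{\log^2(2/\eta)}\,\mathrm{stack}_K(a,\gamma+\eta).$$

b. *There is a class $F$ with $D_\infty(K,F)\le a$ and*
$$\mathrm{fat}_F(\gamma)\le\frac{C\log^2(2/\gamma)}{\gamma^2}\,\mathrm{stack}_K(a,\gamma).$$

The tolerance $a$ is the same in both parts. Combining them with [6, Theorem 3] bounds the least sample complexity of $(\epsilon,\delta)$-learning with approximation error $a$ from both sides by $\mathrm{stack}_K(a,\Theta(\epsilon))$. The factors lost are polynomial in $1/\epsilon$ and polylogarithmic in the dimension and $1/\delta$. For the tradeoff curve nothing is lost.

**Theorem 8** *For every class $K$ and $0\le a\le1/2$,*
$$\Gamma_K(a)=\sup_{k\in\mathbb N}\frac{h_k-a}{k}.$$

Where $\Gamma_K\ge\gamma>0$, only the terms with $k\le1/(2\gamma)$ matter. That part of the curve therefore consists of finitely many segments, each of slope $-1/k$ for some $k$. The argument of [6, Theorem 6(a)] gives the term $k=1$.

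The lower bounds rest on the following lemma.

**Lemma 9** *Suppose $D(K,F)\le a$, and let $K'\subseteq K$ and $X'\subseteq X$ be finite. There is a function $f:K'\times X'\to[0,1]$ with $|f-\kappa|\le a$ such that*
$$Q^+f-Q^-f\le2R_m(F)$$
*for all $m$ and all random $m$-cubes $Q$ in $K'\times X'$.*

**Proof** Let $\bar F$ be the closed convex hull of the restriction of $F$ to $X'$. For $t\in K'$, the quantity $P|g-t|$ is convex in $g\in\bar F$ and linear in the distribution $P$ on $X'$. By the minimax theorem,
$$\min_{g\in\bar F}\max_{x\in X'}|g(x)-t(x)|=\max_P\min_{g\in\bar F}P|g-t|\le a.$$
Let $f(t,\cdot)$ be a minimizer. Since $R_m(\bar F)\le R_m(F)$, the inequality follows from (1). □

**Proof (of Theorem 7(a))** Take a stack $Q_1,\ldots,Q_k$ of dimension $m$ and height $h$. It involves finitely many functions and points, so Lemma 9 applies. Telescoping gives
$$2h-2a\le Q_k^+f-Q_1^-f=\sum_{i=1}^k(Q_i^+f-Q_i^-f)\le2kR_m(F).$$
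This is the first claim. If $h_k(m)\ge a+k(\gamma+\eta)$, it yields $R_m(F)\ge\gamma+\eta$. Lemma 5, applied with $\eta/2$, then gives $\mathrm{fat}_F(\gamma)\ge c\eta^2m/\log^2(2/\eta)$. □

For part (b), we first turn the absence of high stacks of each length into a sequence of functions on entries.

**Lemma 10** *Suppose $h_k(m)<a+k\gamma$ for all $k$, and let $K'\subseteq K$ and $X'\subseteq X$ be finite. There are functions $g_{i,j}:K'\times X'\to\mathbb R$, for integers $i,j\ge0$, such that*
$$g_{0,j}\le\kappa+a,\qquad g_{i,0}\ge\kappa-a,\tag{2}$$
*and every random $m$-cube $Q$ in $K'\times X'$ satisfies*
$$Q^+g_{i+1,j}-Q^-g_{i,j+1}<2\gamma.\tag{3}$$

**Proof** Put $g_{0,0}=\kappa$. Fix $k\ge1$, and put $g_0=\kappa+a$ and $g_k=\kappa-a$. Consider maximizing $Q_k^+g_k-Q_1^-g_0$ over stacks of length $k$ and dimension $m$ in $K'\times X'$. This is a feasible finite linear program, and its value $v$ is less than $2k\gamma$.

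Attach a vector of multipliers $g_i:K'\times X'\to\mathbb R$ to the constraint $Q_i^+=Q_{i+1}^-$, for $1\le i<k$. The Lagrangian is $\sum_{i=1}^k(Q_i^+g_i-Q_i^-g_{i-1})$. By strong duality, the multipliers can be chosen so that
$$\sum_{i=1}^k\max_Q\,(Q^+g_i-Q^-g_{i-1})=v.$$
Adding a constant to $g_i$ transfers that amount from term $i+1$ to term $i$. We can therefore make every term equal to $v/k<2\gamma$. Now set $g_{i,k-i}=g_i$ for $0\le i\le k$. □

The sequences obtained for different lengths are unrelated, and (3) does not bound the complexity of any single $g_{i,j}$. We combine them into one function whose complexity can be bounded.

**Proof (of Theorem 7(b))** Let $d=\mathrm{stack}_K(a,\gamma)$, which we may assume is finite, and let $m=d+1$. Then $h_k(m)<a+k\gamma$ for all $k$.

*The construction on a finite set.* Fix finite $K'$ and $X'$, and take the functions of Lemma 10. With $L=\lceil1/\gamma\rceil$, define on $K'\times X'$
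$$f=\min_{0\le i\le L}\ \max\Big\{\gamma i,\ \max_{0\le j\le L}\min\{g_{i,j},\,1-\gamma j\}\Big\}.\tag{4}$$
By (2), the term $i=0$ is at most $\min\{1,\kappa+a\}$. Taking $j=0$ shows that every term is at least $\max\{0,\kappa-a\}$. So $0\le f\le1$ and $|f-\kappa|\le a$.

*Auxiliary partial classes.* Suppose the functions $f(t,\cdot)$, $t\in K'$, $\gamma$-shatter $x_1,\ldots,x_n$ with thresholds $r_1,\ldots,r_n$. Necessarily $\gamma\le r_l\le1-\gamma$. For $0\le i,j<L$ and $t\in K'$, define $p^{ij}(t)\in\{-1,1,*\}^n$ by
$$p^{ij}_l(t)=\begin{cases}1&\text{if }g_{i+1,j}(t,x_l)\ge r_l+\gamma,\\-1&\text{if }g_{i,j+1}(t,x_l)\le r_l-\gamma,\\ *&\text{otherwise.}\end{cases}$$
The first two cases are exclusive, by (3) applied to a constant cube.

The partial class $H^{ij}=\{p^{ij}(t):t\in K'\}$ has VC dimension at most $d$. Indeed, $m$ shattered coordinates would give an $m$-cube with $Q^+g_{i+1,j}\ge\bar r+\gamma$ and $Q^-g_{i,j+1}\le\bar r-\gamma$, where $\bar r$ is the mean of their thresholds. This contradicts (3).

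*Recovering the signs.* For each $l$, let
$$I_l=\{i\ge0:\gamma i\le r_l-\gamma\},\qquad J_l=\{j\ge0:1-\gamma j\ge r_l+\gamma\}.$$
These are nonempty subsets of $\{0,\ldots,L-1\}$. Suppose $s_l(f(t,x_l)-r_l)\ge\gamma$. Let $u^{ij}_l\in\{-1,1\}$ agree with $p^{ij}_l(t)$ whenever the latter is not $*$. We claim that
$$s_l=\min_{i\in I_l}\max_{j\in J_l}u^{ij}_l.\tag{5}$$
In checking this, all functions are evaluated at $(t,x_l)$.

Suppose $s_l=1$, and let $i\in I_l$. Term $i+1$ of (4) is at least $r_l+\gamma$, whereas $\gamma(i+1)\le r_l$. So some $j$ has $g_{i+1,j}\ge r_l+\gamma$ and $1-\gamma j\ge r_l+\gamma$. This $j$ lies in $J_l$ and has $u^{ij}_l=1$.

Suppose $s_l=-1$. Some term $i$ of (4) is at most $r_l-\gamma$, and this $i$ lies in $I_l$. For each $j\in J_l$ we have $1-\gamma(j+1)\ge r_l$, which forces $g_{i,j+1}\le r_l-\gamma$. So $u^{ij}_l=-1$ for all $j\in J_l$. This proves (5).

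*Counting.* Apply Theorem 4 to each $H^{ij}$ with $\epsilon=1/(4L^2)$, obtaining sets $G^{ij}$. Given $s\in\{-1,1\}^n$, choose $t$ realizing $s$, and let $u^{ij}\in G^{ij}$ represent $p^{ij}(t)$. These $L^2$ representatives err on at most $n/4$ coordinates in total, and (5) holds on all the others.

The right side of (5) depends on $s$ only through the representatives. Thus $\{-1,1\}^n$ is covered by $\prod_{i,j}|G^{ij}|$ Hamming balls of radius $n/4$. By Hoeffding's inequality, each ball contains at most a fraction $e^{-n/8}$ of all sign vectors. Hence
$$n\le8\sum_{i,j}\ln|G^{ij}|\le\frac{C\log^2(2/\gamma)}{\gamma^2}\,d.\tag{6}$$

*Passing to all of $K\times X$.* Since $h_k(m)\le1/2$, there is a $\gamma'\in[\gamma/2,\gamma)$ with $h_k(m)<a+k\gamma'$ for all $k$; only the finitely many $k\le1/\gamma$ restrict its choice. Carry out the argument above with $\gamma'$ in place of $\gamma$, and let $n_0$ be the resulting bound in (6).

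The functions $f:K\times X\to[0,1]$ with $|f-\kappa|\le a$ form a compact space in the product topology. For finite $K'$ and $X'$, consider those $f$ for which $\{f(t,\cdot):t\in K'\}$ shatters no more than $n_0$ points of $X'$ at any margin strictly greater than $\gamma'$. This set is closed, and it shrinks as $K'$ and $X'$ grow. It is nonempty, since we may extend (4) by $\kappa$.

Some $f$ therefore belongs to all these sets. The class $F=\{f(t,\cdot):t\in K\}$ has $D_\infty(K,F)\le a$ and $\mathrm{fat}_F(\gamma)\le n_0$. □

**Proof (of Theorem 8)** Let $\rho=\sup_k(h_k-a)/k$, which lies in $[0,1/2]$. Letting $m\to\infty$ in Theorem 7(a) and using Lemma 5 gives $\Gamma_K(a)\ge\rho$.

Now let $\rho<\gamma<1$. For each $k\le1/(2\gamma)$ we have $h_k(m)<a+k\gamma$ for all large $m$. For larger $k$ this holds for every $m$. So $\mathrm{stack}_K(a,\gamma)$ is finite, and Theorem 7(b) gives $\Gamma_K(a)\le\gamma$. □

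One consequence can be stated without reference to stacks. Suppose the pairs $(a_1,\gamma_1)$ and $(a_2,\gamma_2)$ of approximation error and critical scale are attainable, where $a_1<a_2$, $\gamma_1>\gamma_2$, and
$$k<\frac{a_2-a_1}{\gamma_1-\gamma_2}<k+1$$
for some $k\in\mathbb N$. Averaging the two hypothesis classes attains the chord between these points. It is always possible to do strictly better. Bounding the first $k$ lines of Theorem 8 at $a_1$, and the others at $a_2$, gives
$$\Gamma_K(a)\le\max\Big\{\gamma_1-\frac{a-a_1}{k},\ \gamma_2+\frac{a_2-a}{k+1}\Big\}\qquad(a_1<a<a_2).$$

## 4 Examples

This section proves two theorems with one construction. The first says that Theorem 8 is the only restriction on a tradeoff curve.

**Theorem 11** *For every sequence $c_1,c_2,\ldots$ in $[0,1/2]$ there is a countable class $K$ on a countable domain with*
$$\Gamma_K(a)=\sup_{k\in\mathbb N}\frac{c_k-a}{k}\qquad(0\le a\le1/2).$$

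Theorem 8 suggests that $\sup_kh_k$, the point at which the curve reaches zero, should be the distance from $K$ to the learnable classes. The second theorem shows that this is false, and that no similar formula can replace it. We regard a matrix in the compact metric space $[0,1]^{\mathbb N\times\mathbb N}$ as the class of its rows.

**Theorem 12** *Fix $0<a<1/2$. Let $\mathcal A$ be the set of $K\in[0,1]^{\mathbb N\times\mathbb N}$ for which some learnable $F$ has $D_\infty(K,F)\le a$. Let $\mathcal B$ be the set of $K$ for which every learnable $F$ has $D(K,F)\ge1/2$.*

a. *No Borel set contains $\mathcal A$ and is disjoint from $\mathcal B$.*

b. *There is a $K\in\mathcal B$ with $\Gamma_K(a)=0$.*

Fat-shattering functions, Rademacher averages and stack heights are Borel functions of the matrix. So is anything obtained from them by countably many suprema, infima and limits. In particular, learnability of $K$ itself is a Borel condition. By part (a), no Borel function can distinguish distance at most $a$ from the learnable classes from distance $1/2$, however small $a$ is.

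The construction is a finite class that contains approximate stacks with prescribed dimensions and shatters little else. The proof of the following lemma is in the appendix.

**Lemma 13 (Staircases)** *Let $n_1,\ldots,n_k\in\mathbb N$ and $\eta>0$. There are finite sets $A$ and $X$ and a map $\lambda:A\times X\to\{0,\ldots,k\}$ with the following properties. For any nondecreasing $\phi:\{0,\ldots,k\}\to[0,1]$, let $K_\phi=\{\phi(\lambda(\tau,\cdot)):\tau\in A\}$.*

1. *For every $\gamma>0$, the class $K_\phi$ together with the constant function $\phi(0)$ $\gamma$-shatters at most*
$$4+\max\{n_i:\phi(i)-\phi(i-1)\ge2\gamma\}$$
*points, where the maximum of the empty set is zero.*

2. *Every class $F$ on $X$ satisfies*
$$\phi(k)-\phi(0)\le2D(K_\phi,F)+2\sum_{i=1}^kR_{n_i}(F)+\eta.$$

We call $\phi$ the *profile*, $\eta$ the *slack*, and $n_i$ the *dimension of step $i$*.

Suppose countably many staircases have profiles with a common initial value $z$. Their *sum* is the class on the disjoint union of their domains obtained by extending each function by $z$ outside its own domain. A function realizing the all-plus pattern on a shattered set exceeds $z$ throughout that set, so the set lies in a single domain. Hence Part 1 holds for the sum, with the supremum taken over all steps of all summands. By restriction, Part 2 holds for each summand with $D$ and $R_n$ computed on the whole domain.

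**Proof (of Theorem 11)** For each $k,n\in\mathbb N$, take a staircase with $k$ steps of dimension $n$, slack $1/n$, and profile $\phi(i)=2c_ki/k$. Let $K$ be their sum. If $D(K,F)\le a$, Part 2 gives
$$2c_k\le2a+2kR_n(F)+1/n.$$
Letting $n\to\infty$ shows that $\gamma^*(F)\ge(c_k-a)/k$.

Conversely, let $F$ be the sum of the same staircases with profiles
$$\psi(i)=a+2\max\{c_k-a,0\}\,i/k.$$
These take values in $[0,1]$ and satisfy $|\psi-\phi|\le a$, as one checks at $i=0$ and $i=k$. So $D_\infty(K,F)\le a$. By Part 1, $\mathrm{fat}_F(\gamma)\le4$ whenever $\gamma>\sup_k(c_k-a)/k$. □

**Proof (of Theorem 12)** A *tree* is a set of finite sequences from $\mathbb N$ that is closed under taking initial segments. In the space of trees, with the product topology, those having an infinite branch do not form a Borel set [11, Section 27.A]. We construct a continuous map $T\mapsto K_T$ such that $K_T\in\mathcal A$ if $T$ has an infinite branch, and $K_T\in\mathcal B$ otherwise. Part (a) follows by taking preimages.

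Fix an integer $q\ge1/a$. For each nonempty finite sequence $u=(u_1,\ldots,u_\ell)$, take a staircase with slack $1/u_1$ whose list of step dimensions consists of $q$ *rounds*, each equal to
$$u_1,\ u_2,u_2,\ u_3,u_3,u_3,\ \ldots,\ \underbrace{u_\ell,\ldots,u_\ell}_{\ell}.$$
It has $k=q\ell(\ell+1)/2$ steps. Let $\phi_u$ be the profile that rises from $0$ to $1$ in equal increments.

Say that $u$ *escapes* $T$ if no $v\in T$ of length $\ell$ has $v_i\le u_i$ for all $i$. Let $K_T$ be the sum of all these staircases, with profile $\phi_u$ if $u$ escapes $T$ and the zero profile otherwise. Enumerate its rows and points independently of $T$. Whether $u$ escapes depends on the membership in $T$ of finitely many sequences, so $T\mapsto K_T$ is continuous.

*Suppose $T$ has an infinite branch $(v_1,v_2,\ldots)$.* Each escaping $u$ has an index $i$ with $u_i<v_i$. Let $\psi_u$ be the profile that starts at $0$ and, in each round, rises by $1/(qi)$ at each of the $i$ steps belonging to this index, and is flat at the other steps. It agrees with $\phi_u$ at the ends of the rounds, so $|\psi_u-\phi_u|\le1/q\le a$.

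Let $F$ be obtained from $K_T$ by replacing each $\phi_u$ with $\psi_u$. Then $D_\infty(K_T,F)\le a$. A step of size at least $2\gamma$ has $i\le1/(2\gamma)$ and dimension less than $v_i$. By Part 1,
$$\mathrm{fat}_F(\gamma)\le4+\max\{v_i:i\le1/(2\gamma)\}<\infty$$
for every $\gamma>0$. Hence $K_T\in\mathcal A$.

*Suppose $T$ has no infinite branch.* Let $F$ be learnable and let $\eta>0$. By Lemma 5, $R_n(F)\to0$. We can therefore choose $u_1,u_2,\ldots$ with
$$u_1\ge1/\eta,\qquad\sum_{i=1}^\infty i\,R_{u_i}(F)\le\eta.$$
The sequences $v\in T$ with $v_i\le u_i$ for all $i$ form a finitely branching tree with no infinite branch. By König's lemma this tree is finite, so some $(u_1,\ldots,u_\ell)$ escapes $T$. Part 2, applied to its staircase, gives
$$1\le2D(K_T,F)+2q\eta+\eta.$$
Since $\eta$ was arbitrary, $D(K_T,F)\ge1/2$. Hence $K_T\in\mathcal B$, which completes the proof of (a).

For (b), let $T$ be the tree of strictly decreasing sequences. It has no infinite branch, so $K_T\in\mathcal B$. Fix $n$ and let $v=(n,n-1,\ldots,1)\in T$. Each escaping $u$ of length at most $n$ has an index $i$ with $u_i<v_i$. For these $u$, replace $\phi_u$ by $\psi_u$ as above, and leave the other profiles unchanged.

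The resulting class $F$ has $D_\infty(K_T,F)\le a$, and each of its steps of size at least $1/n$ has dimension less than $n$. So $\gamma^*(F)\le1/(2n)$. As $n$ was arbitrary, $\Gamma_{K_T}(a)=0$. □

## 5 Conclusions

At every positive accuracy, the statistical cost of approximating a target class is determined by finite configurations in that class. These configurations come in integer lengths, which forces the tradeoff curve to be a polygon with slopes $-1/k$, and every length is needed for some class. If one hypothesis class must serve at all accuracies, no Borel criterion exists.

Several questions remain. The factors in Theorem 7 are polynomial in $1/\gamma$ and $1/\eta$, and we do not know their best order. Theorem 8 is exact for uniform convergence and for algorithms with unrestricted output. For algorithms that must return a member of $F$ it determines the curve only up to constant factors, and the exact curve may have a different shape. On an uncountable domain, the compactness argument in Theorem 7(b) need not produce measurable hypotheses, and a measurable version would be useful. Finally, we have followed [6] in requiring the algorithm to handle targets outside $K$. The variant raised there, in which targets are restricted to $K$, is not addressed by our results.

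## Appendix

### Proof of Lemma 5

Let $d=\mathrm{fat}_F(\gamma)$ be finite, and fix $x\in X^m$. There are only $2^m$ sign vectors, so it suffices to bound the Rademacher average of each finite subclass of $F$. Assume then that $F$ is finite.

For $\theta\in[0,1]$, associate with $f\in F$ the partial vector whose $j$th coordinate is $1$ if $f(x_j)\ge\theta+\gamma$, is $-1$ if $f(x_j)\le\theta-\gamma$, and is $*$ otherwise. These vectors form a partial class of VC dimension at most $d$. Apply Theorem 4 with $\epsilon=\eta$, and replace $-1$ by $0$. This gives a set $G_\theta\subseteq\{0,1\}^m$ and a representative $u^{f,\theta}\in G_\theta$ for each $f$. Since $F$ is finite, these choices can be made piecewise constant in $\theta$.

Put $u^f=\int_0^1u^{f,\theta}\,d\theta$. Then
$$u^f_j-f(x_j)=\int_0^1\big(u^{f,\theta}_j-\mathbf 1[\theta<f(x_j)]\big)\,d\theta.$$
The integrand lies in $\{-1,0\}$ to the left of $f(x_j)$ and in $\{0,1\}$ to the right. So the range $|\theta-f(x_j)|<\gamma$ contributes at most $\gamma$ in absolute value. Outside this range, the integrand vanishes unless the representative errs at $j$. Hence
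$$\frac1m\sum_{j=1}^m|u^f_j-f(x_j)|\le\gamma+\eta.$$
The usual bound for the Rademacher average of a finite set now gives
$$\mathbf E_s\max_f\frac1m\sum_js_jf(x_j)\le\gamma+\eta+\int_0^1\sqrt{\frac{2\ln|G_\theta|}{m}}\,d\theta,$$
which implies the stated inequality.

It follows that $\limsup_mR_m(F)\le\gamma^*(F)$. Conversely, if $0<\gamma<\gamma^*(F)$, then $F$ $\gamma$-shatters $m$ points for every $m$, and these points show that $R_m(F)\ge\gamma$. Since also $R_m(F)\ge0$, the limit is $\gamma^*(F)$. □

### Proof of Lemma 13

**Construction.** Let $J=[n_1]\times\cdots\times[n_k]$. A *type* is a pair $b=(i,s)$ with $i\in[k]$ and $s\in\{-1,1\}^{n_i}$, and we call $i$ its *stage*. It defines a function on $J$ by
$$b(j)=\begin{cases}i&\text{if }s_{j_i}=1,\\ i-1&\text{if }s_{j_i}=-1.\end{cases}$$
Let $B$ be the set of types. Let $W$ be the vector space over the field of two elements with basis $\{e_{b,j}:b\in B,\ j\in J\}$, and let $V=\{0,\ldots,k\}\times W$.

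A *line* is a pair $y=(b,w)\in B\times W$. It defines a map from $J$ to $V$ by
$$y(j)=(b(j),\ w+e_{b,j}).$$
*Two lines that agree at two elements of $J$ are equal.* Indeed, if $(b,w)$ and $(b',w')$ agree at $j\ne j'$, then
$$e_{b,j}+e_{b',j}=w+w'=e_{b,j'}+e_{b',j'}.$$
This forces $b=b'$, and then $w=w'$.

Let $N$ be a large integer and put $X=J\times V^N$. We call $j$ the *base* of the point $(j,v_1,\ldots,v_N)$. A *word* is a sequence $\mathbf y=(y_1,\ldots,y_N)$ of lines. A *row* is a pair $\tau=(p,(y_l)_{l\ne p})$ consisting of a position $p\in[N]$ and a line for each other position. Let $A$ be the set of rows.

The row $\tau$ *covers* the point $x=(j,v_1,\ldots,v_N)$ if $v_l=y_l(j)$ for all $l\ne p$. In that case, let $\lambda(\tau,x)$ be the first component of $v_p$. Otherwise let $\lambda(\tau,x)=0$.

For a word $\mathbf y$, let $\mathbf y^p$ be the row obtained by erasing position $p$, and let $x(\mathbf y,j)=(j,y_1(j),\ldots,y_N(j))$. If $y_p$ has type $b$, then
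$$\lambda(\mathbf y^p,x(\mathbf y,j))=b(j).\tag{7}$$

**Part 1.** Suppose $x_1,\ldots,x_n$ are $\gamma$-shattered, with $n\ge5$. A function that realizes a plus sign at a point exceeds $\phi(0)$ there, so it comes from a row that covers the point. Let $\tau=(p,(y_l)_{l\ne p})$ realize the all-plus pattern.

Suppose first that all $n$ points have the same base. Then they differ only at position $p$. Any row covering $x_1$ and $x_2$ must also have $p$ as its erased position. It therefore covers all $n$ points and gives them the same values as $\tau$ does. This contradicts shattering.

We may thus assume that $x_1$ and $x_2$ have different bases. Let $\tau'=(p',(y'_l)_{l\ne p'})$ realize the pattern whose only minus sign is at $x_n$. Both rows cover $x_1,\ldots,x_{n-1}$. For $l\notin\{p,p'\}$, the lines $y_l$ and $y'_l$ agree at two bases, so they are equal. Since $\tau\ne\tau'$, it follows that $p\ne p'$.

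Setting $y_p=y'_p$ gives a word $\mathbf y$ with $\tau=\mathbf y^p$ and $\tau'=\mathbf y^{p'}$. Every point covered by both rows has the form $x(\mathbf y,j)$. Any row covering $x_1$ and $x_2$ is obtained by erasing a position from $\mathbf y$, since each of its lines agrees with the corresponding line of $\mathbf y$ at two bases. By (7), the functions $\phi\circ b$, $b\in B$, therefore $\gamma$-shatter the bases of $x_3,\ldots,x_{n-1}$.

Consider the $2^{n-4}$ patterns on these $n-3$ points that have opposite signs at $x_3$ and $x_4$. A function realizing $(+,-)$ there and a function realizing $(-,+)$ are incomparable in the pointwise order. Types from different stages give comparable functions. So all these patterns are realized by types from a single stage $i$. Hence $\phi(i)-\phi(i-1)\ge2\gamma$ and $2^{n-4}\le2^{n_i}$, as required.

**Part 2.** We regard pairs in $A\times X$ as entries of $K_\phi$. For $0\le i\le k$, define a distribution $\mu_i$ on them as follows. Choose independently and uniformly a row $\tau=(p,(y_l)_{l\ne p})$, a base $j$, and $v_p\in\{i\}\times W$. Put $v_l=y_l(j)$ for $l\ne p$, and output $(\tau,(j,v_1,\ldots,v_N))$. Then $\lambda=i$ on the support of $\mu_i$.

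For $i\in[k]$, define a random $n_i$-cube $Q_i$ in three steps.

1. Choose distinct positions $p_s\in[N]$, one for each $s\in\{-1,1\}^{n_i}$, uniformly at random.
2. Form a word $\mathbf y$ with independent lines, where $y_{p_s}$ is uniform among the lines of type $(i,s)$ and every other line is uniform.
3. Choose the coordinates of $j\in J$ other than $j_i$ uniformly. The points of the cube are the $x(\mathbf y,j)$ as $j_i$ ranges over $[n_i]$. Its rows are the $\mathbf y^{p_s}$.

We claim that, as $N\to\infty$, the total variation distances from $Q_i^+$ to $\mu_i$ and from $Q_i^-$ to $\mu_{i-1}$ tend to zero.

Under either $Q_i^\pm$, the base $j$ is uniform. Condition on $s$ and $j$, and write $p=p_s$. The position $p$ is uniform. The first component of $v_p=y_p(j)$ is $i$ if $s_{j_i}=1$ and $i-1$ otherwise. Its second component is uniform on $W$ and independent of the row.

The only departure from the definition of $\mu_i$ or $\mu_{i-1}$ is that, among the other $N-1$ lines, $M=2^{n_i}-1$ lines of distinct prescribed types have been planted at random positions. Let $N_b$ be the number of those $N-1$ lines that have type $b$. The density of the planted distribution with respect to the uniform one is
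$$\frac{\prod_{s'\ne s}\big(|B|\,N_{(i,s')}\big)}{(N-1)(N-2)\cdots(N-M)}.$$
The numbers $M$ and $|B|$ do not depend on $N$. By the law of large numbers, this density tends to $1$ in probability under the uniform distribution. It is nonnegative with mean $1$, so it also tends to $1$ in $L_1$. This proves the claim.

Fix $N$ so large that all $2k$ distances are at most $\eta/(2k)$. This choice does not depend on $\phi$ or $F$. Put $a=D(K_\phi,F)$, and let $f$ be given by Lemma 9, viewed as a function on $A\times X$. Since $0\le f\le1$,
$$\phi(k)-\phi(0)-2a\le\mu_kf-\mu_0f\le\sum_{i=1}^k(Q_i^+f-Q_i^-f)+\eta\le2\sum_{i=1}^kR_{n_i}(F)+\eta.\qquad\square$$
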